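# Perfect Human-Alignment on Arbitrary Sequences and from Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier's confidence is human-aligned if the rate of positive outcomes increases both with that confidence and with the decision maker's own. The known route to alignment is multicalibration, which can only be achieved approximately. On a sequence of $T$ outcomes, even plain calibration incurs cumulative error $\Omega(T^{0.58})$. In this paper, we show that alignment can be achieved *exactly*. We first give a polynomial-time sequential algorithm whose realized record, on any fixed sequence of cases and with probability $1-\delta$, contains no alignment violation at all. For every utility function at once, its reports support a monotone policy with regret $\tilde O(k\sqrt{T/\delta})$, where $k$ is the number of human confidence levels. We then show that $\tilde\Theta(k^2/(\gamma\varepsilon^2))$ independent samples are necessary and sufficient to make any classifier perfectly aligned while losing at most $\varepsilon$ utility when its confidence is taken at face value. Here $\gamma$ bounds the probability of each level from below. In contrast, calibration to accuracy $\alpha$ with the same utility guarantee needs $\Omega(1/(\alpha^2\sqrt\varepsilon))$ samples.

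## 1 Introduction

A decision maker who receives a confidence value from a classifier has to weigh it against her own confidence. Corvelo Benz and Gomez Rodriguez [1] argued that she will do so monotonically, and they proved that calibration does not ensure that any monotone policy is optimal. They introduced a property that does, human-alignment, and showed that multicalibration [4] implies it. Later work has linked alignment to the utility that people achieve [2] and to the speed at which good policies can be learned [3].

However, two questions raised in [1] have remained open. The first is their hypothesis that algorithms designed for alignment may need less data than multicalibration. The second is whether the theory extends to sequential settings. Alignment constrains only the order of outcome rates, while calibration constrains their values. We show that this difference allows alignment to hold with no error.

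**Our contributions.** Our main result concerns arbitrary fixed sequences of cases, with no distributional assumption. We give an algorithm whose realized record is perfectly aligned, and whose reports allow every decision maker to achieve the optimal $\sqrt T$ regret rate up to logarithmic factors (Theorem 2). To our knowledge, this is new even for a single human confidence level. There, it says that a forecaster can have an exactly increasing reliability diagram at essentially no cost in regret.

We then determine the sample complexity of perfect alignment in the statistical setting of [1], up to logarithmic factors (Theorems 4 and 5). It has no dependence on an alignment tolerance. For a fixed number of equally likely levels, it is $\tilde O(\varepsilon^{-2})$, whereas multicalibration to accuracy $\varepsilon$ with the same utility guarantee takes $\Omega(\varepsilon^{-5/2})$ samples. This confirms the hypothesis of [1] about data requirements.

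**Further related work.** Sequential calibration goes back to Foster and Vohra [5]. Following [6, 7], Noarov [8] showed that its minimax exponent lies between $0.58008$ and $0.60791$. Several relaxations admit error $\tilde O(\sqrt T)$, including U-calibration [9], calibration decision loss [10] and distance from calibration [11]. These give regret rates like ours, but they do not order the realized outcome rates. The closest work on preserving the utility of a given predictor is the online recalibration of Hu, Tian and Yang [12], which has calibration error of order $T^{2/3}$. The regret bounds in [3] assume perfect alignment and do not address how to obtain it.

Monotonicity of outcome rates also appears as within-group monotonicity [13] and rank-calibration [14]. Requiring adjacent bins to differ significantly is common in credit scoring [15].

Our sequential algorithm borrows randomly timed openings from online facility location [16], auxiliary forecasts from defensive and multivalid forecasting [17, 18], Newman's reduction of randomness [19], and a counting argument in the style of Littlestone [20]. The clustering procedure and its analysis are the new ingredients.

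## 2 A Model of AI-Assisted Decision Making

Each case has features $x$, a human confidence level $h\in\{1,\dots,k\}$ and a label $y\in\{0,1\}$. As in [1], the classifier sees $(x,h)$ and reports $b\in[0,1]$, and the decision maker takes a binary decision $\pi(h,b)$. The policy $\pi$ is *monotone* if it is nondecreasing in both arguments.

For the utilities considered in [1], $u(1,y)-u(0,y)$ is a positive multiple of $y-c$ for some $c\in(0,1)$. We therefore measure the utility of a decision by $\pi(h,b)(y-c)$ and ask for guarantees that hold for all $c$ at once.

**Definition (Perfect alignment [1]).** A finitely supported distribution of $(H,B,Y)$ is perfectly aligned if
$$P(Y=1\mid H=h,B=b)\le P(Y=1\mid H=h',B=b')$$
whenever $h\le h'$, $b\le b'$ and both pairs have positive probability. A finite record of triples $(h_t,b_t,y_t)$ is perfectly aligned if its empirical distribution is.

Under perfect alignment, for every $c$, some monotone policy is exactly optimal among all policies that use $(h,b)$. An uninformative report can be aligned, so we always require usefulness as well.

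In the *sequential setting*, a sequence $(x_t,h_t,y_t)_{t\le T}$ is fixed in advance but unknown. In round $t$, the algorithm sees $(x_t,h_t)$, reports $b_t$ and then sees $y_t$. The benchmark is a finite class $\Pi$ of maps from features to decisions, such as thresholds on the confidence of an existing classifier.

In the *statistical setting*, we are given an existing classifier's confidence $S=f(X,H)$ and $n$ independent samples of $(S,H,Y)$, with $P(H=h)\ge\gamma$ for all $h$. The algorithm returns a possibly randomized map from $(S,H)$ to finitely many reports $B$. We call $B$ *$\varepsilon$-faithful* if
$$\mathbb E[\mathbb 1\{B>c\}(Y-c)]\ \ge\ \mathbb E[\pi(H,S)(Y-c)]-\varepsilon$$
for every $c$ and every $\pi$ that is nondecreasing in $S$. Taking such a report at face value is nearly as good as the best monotone use of the original classifier.

## 3 Limits of Alignment via Multicalibration

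In [1], $\alpha$-calibration means that, outside a set of probability $\alpha$, each report is within $\alpha$ of its outcome rate. Whether imposed overall or on each level, this implies
$$\mathrm{ECE}:=\sum_b\big|\mathbb E[(Y-b)\mathbb 1\{B=b\}]\big|\le2\alpha.$$

In the sequential setting, every algorithm has expected ECE at least $T^{-0.42}$ on some fixed sequence, for large $T$ [8]. Multicalibration therefore cannot guarantee an alignment tolerance of smaller order. The statistical setting has a similar barrier, whose proof adapts the grid instances of [12, 21, 22]. All proofs are in Appendix A.

**Proposition 1.** *There is a constant $c_1>0$ such that, for $\varepsilon\le c_1$ and $\alpha\le c_1\sqrt\varepsilon$, any algorithm that returns an $\varepsilon$-faithful, $\alpha$-calibrated report with probability at least $0.95$ on every distribution needs $\Omega(1/(\alpha^2\sqrt\varepsilon))$ samples, even if $k=1$.*

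## 4 Perfect Human-Alignment on Arbitrary Sequences

Our main result shows that alignment escapes the sequential barrier entirely. Below, $\tilde O$ hides powers of $\log(kT|\Pi|/\delta)$, and running time counts arithmetic operations.

**Theorem 2.** *For all $k$, $T\ge3$, $\delta\in(0,1)$ and finite $\Pi$, there is a randomized algorithm with running time $\mathrm{poly}(k,T,|\Pi|,1/\delta)$ and reports in a fixed set of size $k\,e^{O(\log^2T)}$ with the following guarantee. For every fixed sequence and every fixed $\tau\le T$, with probability at least $1-\delta$:*

1. *the record $(h_t,b_t,y_t)_{t\le\tau}$ is perfectly aligned;*
2. *for every $c$, some monotone policy $\pi$ satisfies*
$$\sum_{t\le\tau}\pi(h_t,b_t)(y_t-c)\ \ge\max_{\pi_1,\dots,\pi_k\in\Pi}\ \sum_{t\le\tau}\pi_{h_t}(x_t)(y_t-c)-\tilde O\big(k\sqrt{T/\delta}\big).$$

The bound on the set of reports is essential. With unlimited precision, one could place each report above all past negative cases and below all past positive ones. That record would look perfect in hindsight and would help nobody decide. In contrast, our reports can be used as they arrive.

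**Corollary 3.** *On the event of Theorem 2, a decision maker who sees only the pairs $(h_t,b_t)$ and past labels can attain the bound in part 2, in expectation over her own randomization, using a monotone policy in every round.*

The dependence on $T$ in Corollary 3 is optimal up to logarithms. On fair coin flips with $c=1/2$, every decision maker has expected regret $\Omega(\sqrt T)$ against the two constant policies.

The algorithm gives each level its own range of reports, with higher levels receiving lower ranges. It then suffices to order the outcome rates within each level. To do so, it computes a hidden forecast $q_t$, groups the forecasts of each level into ordered clusters, and reports a fixed rank for each cluster. A cluster of mass $n$ has an outcome rate within about $n^{-1/2}$ of its mean forecast, so the means of consecutive clusters must be further apart than that.

A fixed grid fails for two reasons: forecasts may pile up on both sides of a grid point, and a cell may be used only a few times. The following procedure instead opens clusters at random times, around forecasts that have been recurring.

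**Slots.** Let $L=\lceil c_0\ln T\rceil$ for a large absolute constant $c_0$, and let $R\ge2L^5$ be an integer. A *scale* is a power of two $d\in[R/(2T),2]$, and its *radius* is $r=d/L$. For each scale, cover $[0,1]$ by disjoint intervals of length $r/20$, called *slots*. Each slot $\sigma$ of scale $d$ draws an independent uniform *quota*
$$\theta_\sigma\in\{1,\dots,M_\sigma\},\qquad M_\sigma=\lfloor R/(dL^5)\rfloor.$$

**Clusters.** Each input point $q\in[0,1]$ is divided among clusters with weights that sum to one. Cluster $j$ has *mass* $n_j$, its total weight, and *center* $f_j$, its weighted mean. Consecutive clusters are separated by a *wall*, and the outermost walls are at $\pm\infty$. The *cell* of a cluster is the closed interval between its walls.

The first $R$ points form the *root* cluster, which is always *mature*. Every other cluster is opened in a slot, inherits its scale $d_j$ and radius $r_j$, and has an *anchor* $a_j$. It is *young* while $n_j<R/r_j$ and mature afterwards. The *zone* of a young cluster is the interval $a_j\pm r_j(1+\ln n_j)$, and the zone of a mature cluster is $f_j\pm R/n_j$. Define the 1-Lipschitz function
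$$w(q)=\min_{j\text{ mature}}\big(|q-f_j|+R/n_j\big).$$

**Steps.** The *neighbors* of a new point $q$ are the last cluster with center at most $q$ and the first with center above $q$, when these exist. If $q$ lies in the zone of neither, it is *free*, and it is *charged* to the slot $\sigma\ni q$ whose scale satisfies $d\le w(q)<2d$. Exactly one of the following steps is taken.

- *Join.* If $q$ is in the zones of both neighbors, give it to the one whose cell contains it (the left one on a tie). If it is in the zone of exactly one, give it to that one. If $q$ is outside that cluster's cell, first move the wall between the neighbors to $q$.
- *Open.* If $q$ is the $\theta_\sigma$-th point charged to $\sigma$, insert a new cluster between the neighbors, with mass one and with center and anchor $q$. Replace the old wall by walls at $q\pm r/4$.
- *Spread.* Otherwise, let $P$ attain the minimum in $w(q)$. The *block* consists of $P$ and all clusters with centers between $f_P$ and $q$. Let $N$ be its total mass. If $q$ is in no cell of the block, move the wall between the neighbors to $q$. Give weight $n_j/N$ to each cluster $j$ of the block. Apply the contraction $z\mapsto z+(q-z)/(N+1)$ to the anchors in the block and to the walls between its clusters.

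In a Spread step, the centers of the block undergo the same contraction, while their masses grow by the inverse factor. The block thus absorbs a stray point without changing any product of mass and distance inside it.

## 5 Perfect Human-Alignment from Finite Samples

With independent samples, perfect alignment is compatible with reports that can be read as probabilities.

**Theorem 4.** *There is a polynomial-time algorithm that, given*
$$n=O\Big(\frac{k^2}{\gamma\varepsilon^2}\log\frac{k}{\gamma\varepsilon\delta}\Big)$$
*samples, returns with probability at least $1-\delta$ a report that is perfectly aligned, is $\varepsilon$-faithful, and satisfies $|P(Y=1\mid H,B)-B|\le\sqrt\varepsilon$.*

*If $P(Y=1\mid H=h)$ is known to be nondecreasing in $h$, the algorithm can also ensure that a strictly higher report has a strictly higher outcome rate, regardless of the levels.*

The algorithm bins each level adaptively. It then mixes a little of each bin into an adjacent one, which steers the confidence intervals of different levels apart. Its sample size is optimal up to logarithms.

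**Theorem 5.** *Let $k\ge3$, let $\gamma\le1/(2k)$, and let $\varepsilon$ be below a small absolute constant. Any algorithm that returns a perfectly aligned, $\varepsilon$-faithful report with probability at least $0.95$ on every distribution needs $\Omega(k^2/(\gamma\varepsilon^2\log k))$ samples.*

## 6 Discussion and Limitations

**Decision making setting.** Theorem 2 assumes that all labels are observed and that the cases do not react to past reports. The calibration lower bound holds under the same assumptions. Our proof does not cover an adversary who sees the reports and can abandon a cluster just after it opens.

**Confidence values.** The reports in Theorem 2 are ranks rather than probabilities, and their separate ranges remove all comparisons across levels. Some reversal of this kind is hard to avoid on arbitrary sequences. If the only case at a high level is negative, its report must lie below every lower-level report that has a positive outcome rate. Theorem 4 does not use separate ranges.

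**Rates.** The logarithmic factors in Theorem 2 are large, and we do not know whether its dependence on $k$ and $\delta$ is optimal. We have not evaluated either algorithm with human subjects.

## 7 Conclusions

We have shown that human-alignment, unlike calibration, can be achieved exactly from finite data and on arbitrary fixed sequences. For a fixed number of confidence levels and a fixed failure probability, the cost in utility is, up to logarithms, that of learning a good decision policy in the first place.

## References

[1] N. Corvelo Benz and M. Gomez Rodriguez. Human-aligned calibration for AI-assisted decision making. NeurIPS, 2023.

[2] N. Corvelo Benz and M. Gomez Rodriguez. Human-alignment influences the utility of AI-assisted decision making. Scientific Reports, 2025.

[3] N. Corvelo Benz, E. Straitouri and M. Gomez-Rodriguez. Learning to decide with AI assistance under human-alignment. arXiv:2605.12646.

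[4] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

[5] D. Foster and R. Vohra. Asymptotic calibration. Biometrika, 1998.

[6] M. Qiao and G. Valiant. Stronger calibration lower bounds via sidestepping. STOC, 2021.

[7] Y. Dagan et al. Breaking the $T^{2/3}$ barrier for sequential calibration. STOC, 2025.

[8] G. Noarov. Optimal sequential calibration. arXiv:2612.31356.

[9] R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: Forecasting for an unknown agent. COLT, 2023.

[10] L. Hu and Y. Wu. Predict to minimize swap regret for all payoff-bounded tasks. FOCS, 2024.

[11] M. Qiao and L. Zheng. On the distance from calibration in sequential prediction. COLT, 2024.

[12] L. Hu, K. Tian and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689.

[13] N. Okati, S. Tsirtsis and M. Gomez Rodriguez. On the within-group fairness of screening classifiers. ICML, 2023.

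[14] X. Huang et al. Uncertainty in language models: Assessment through rank-calibration. EMNLP, 2024.

[15] G. Navas-Palencia. Optimal binning: Mathematical programming formulation. arXiv, 2020.

[16] A. Meyerson. Online facility location. FOCS, 2001.

[17] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.

[18] V. Gupta, C. Jung, G. Noarov, M. Pai and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. ITCS, 2022.

[19] I. Newman. Private vs. common random bits in communication complexity. Information Processing Letters, 1991.

[20] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[21] I. Gibbs and R. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv, 2025.

[22] N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.

[23] N. Cesa-Bianchi and G. Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.

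[24] O. Bousquet, S. Boucheron and G. Lugosi. Introduction to statistical learning theory. Advanced Lectures on Machine Learning, 2004.

## A Proofs

### A.1 Additional Lemmas

Lemmas 6–9 concern the clustering procedure on an input $q_1,\dots,q_m$ with $m\le T$. We assume $m\ge R$, since otherwise there is only the root. We use the following notation.

- A cluster *takes* a point if it gets it by Join or Open. The root also takes the first $R$ points.
- The *home* of cluster $j$ is the interval of radius $d_j/10$ around its opening point.
- The *extent* $J_\sigma$ of a slot of scale $d$ is the set of points within $d/10$ of it. The root has scale $2$, and its home and extent are $[0,1]$.
- $\rho_j=r_j$ if $j$ is young, and $\rho_j=R/n_j$ if $j$ is mature.
- The *moment* of $j$ at one of its walls $z$ is $n_j|z-f_j|$.
- $\kappa_j$ counts the opening point of $j$ and the later points in its slot that it takes while young.
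- $D_j$ is the sum of $w(q)/R$ over the Spread steps whose block contains $j$, and $\eta=1/(60L)$.

There are at most $L$ scales, and an interval of length $O(d)$ meets the extents of $O(L)$ slots of scale $d$. In particular, each point lies in $O(L^2)$ extents. The constants in these bounds do not depend on $c_0$.

**Lemma 6 (Invariants).** *At all times, $D_j\le\eta$ for every $j$, and the following hold.*

*(a) In total, Spread steps multiply the mass of a cluster by at most $e^\eta$.*

*(b) If $j$ is mature at time $s$ and $t\ge s$, then $|f_j(t)-f_j(s)|+R/n_j(t)\le(1+\eta)R/n_j(s)$. Hence $w_t\le(1+\eta)w_s$.*

*(c) A young cluster satisfies $|f_j-a_j|\le r_j\ln n_j$, and its anchor is within $r_j/20$ of its opening point. The zone of every non-root cluster stays in its home, and $w\le3d_j$ on that home from the opening onwards.*

*(d) Each cell contains its center in its interior and has length at least $\rho_j/4$. Both moments of $j$ are at least $\kappa_jr_j/10$, or $R/2$ for the root. A young cluster has its anchor in its cell, at distance at least $r_j/5$ from both walls, and it takes every point that falls in its slot.*

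*(e) No point is charged to a slot after that slot has opened a cluster.*

*Proof.* We use induction on time. We first derive (a)–(e) up to a given time from the bounds $D_j\le\eta$ up to that time. We then show that the next step preserves these bounds.

Consider a Spread step and a cluster $j$ in its block. By the Lipschitz property, $w(f_j)\ge w(q)-|q-f_j|\ge R/n_P$. Since $N\ge n_P$,
$$\frac1N\le\frac{w(q)}R\qquad\text{and}\qquad\frac{|q-z|}{N+1}\le\frac{w(q)}R\,w(f_j)\quad\text{for all $z$ between $f_P$ and $q$.}\tag{1}$$
The center of $j$ is such a point $z$. So is its anchor if $j$ is young, because the anchor lies in both its cell and its zone.

(a) Each Spread step multiplies the mass by $1+1/N$, so this follows from (1).

(b) A Join moves a mature center of mass $n$ by at most $R/n-R/(n+1)$. By (1) and $w(f_j)\le R/n_j$, all Spread steps after time $s$ together move it by at most $\eta R/n_j(s)$.

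(c) After a Join to a young cluster of mass $n$,
$$|f_j-a_j|\le r_j\ln n+\frac{r_j}{n+1}\le r_j\ln(n+1).$$
A Spread step only decreases $|f_j-a_j|$. By (b), $w\le(1+\eta)(2d_j+d_j/10)\le3d_j$ on the home. By (1), the anchor therefore moves by at most $3d_j\eta=r_j/20$ in total. Together with (b) after maturity, this keeps the zone within $r_j(\ln T+3)\le d_j/10$ of the opening point.

(d) The zone of $j$ contains all points within $\rho_j$ of its center and, if $j$ is young, of its anchor. Call it a *reset* when a wall of $j$ is replaced in an Open step, or is moved towards $j$ to the position $q$. We claim that a reset leaves the wall at distance at least $\rho_j/2$ from the center and, if $j$ is young, from the anchor.

In Join and Spread steps, this holds because $q$ is outside the zone of $j$. In an Open step of scale $d$ and radius $r$, let $e>\rho_j$ be the distance from $q$ to the center of the neighbor $j$, or to its anchor if $j$ is young and the anchor is nearer. Suppose that $e<r/2$. If $j$ is mature, then $w(q)\le e+\rho_j<r$. If $j$ is young, then $r_j<r/2$, so $d_j\le d/4$ and (c) gives $w(q)\le3d/4+r/2$. Both contradict $w(q)\ge d$. Hence $e\ge r/2$, and the new wall is at distance $e-r/4\ge\rho_j/2$, as claimed.

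Apart from resets, the distance from a young anchor to a wall decreases only through contractions. By (1), their factors have product at least $1-\eta$. The distance starts at $r_j/4$, so it stays above $r_j/5$. Points of the slot are within $r_j/10$ of the anchor. They thus lie in the zone and in the cell, at distance at least $r_j/10$ from both walls. So $j$ takes them, and each adds at least $r_j/10$ to both moments.

Apart from resets, no step decreases a moment. Indeed, adding weight on the cluster's side of a fixed wall, or moving the wall away, can only increase it, and a Spread step preserves the moments at walls inside the block. A reset leaves a moment of at least $n_j\rho_j/2$. This equals $R/2$ for a mature cluster, and it is at least $\kappa_jr_j/10$ because $\kappa_j\le\min\{n_j,R/r_j+1\}$. This proves the moment bounds, and it keeps each center strictly inside its cell.

A young cell has length at least $2r_j/5$. For a mature cell, mass times length is the sum of the two moments. This sum is at least $2R/5$ at maturity, and it remains so by the previous paragraph.

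(e) While the cluster is young, it takes all points of its slot. When it matures, $w\le d_j/10+2r_j$ on the slot. By (b), $w<d_j$ there from then on.

It remains to bound $D_j$, including the next step. Whenever $j$ is in a block, $\rho_j\le4w(q)$:

- if $j=P$, then $\rho_j\le w(q)$ by definition;
- if $j$ is a neighbor of $q$, then $\rho_j<|q-f_j|\le w(q)$;
- otherwise, the cell of $j$ lies between $f_P$ and $q$, and (d) applies.

Fix a scale $d$. At the first Spread step of scale $d$ involving $j$, we thus have $\rho_j<8d$. By (b) and (c), its center subsequently moves by $O(Ld)$. All such steps are therefore charged to $O(L^2)$ slots. By (e), each slot contributes at most $M_\sigma\cdot2d/R\le2/L^5$. Summing over scales gives $D_j=O(L^{-2})\le\eta$ when $c_0$ is large. ∎

**Lemma 7 (Loss of information).** *For every $c\in(0,1)$,*
$$\sum_t(q_t-c)_+-\sum_jn_j(f_j-c)_+=O(L^3R).$$

*Proof.* Giving weight $\omega$ of a point $q$ to an existing cluster $j$ changes the left side only if $c$ lies between $q$ and $f_j$, and then by at most $\omega|q-f_j|$. Openings contribute nothing, and the first $R$ points contribute at most $R$.

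Joins contribute only for the $O(L^2)$ clusters whose home contains $c$. Each such cluster contributes at most $(R/r_j)(d_j/5)$ while young and $R(1+\ln T)$ while mature. Both are $O(LR)$.

A Spread step of scale $d$ contributes at most $2d$, and only if $|q-c|\le2d$. This involves $O(L)$ slots per scale, each contributing at most $2dM_\sigma\le R$. ∎

The next lemma is the core of the proof. Two consecutive clusters can be too close only if the *product* of their moments is small, and each moment is protected by its own random quota.

**Lemma 8 (Separation).** *Fix the input and $C\ge1$. Except with probability $O(C^2L^{23}m/R^2)$ over the quotas, all consecutive clusters $i,j$ satisfy, at time $m$,*
$$|f_i-f_j|>C\big(n_i^{-1/2}+n_j^{-1/2}\big).\tag{2}$$

*Proof.* We proceed in three parts.

**Moments are unlikely to be small.** Fix a slot $\sigma$ of scale $d$ and radius $r$. Divide the times $t$ with $q_t\in J_\sigma$ into consecutive *epochs* of $\lfloor R/(2r)\rfloor$ such times, the last possibly shorter. For $q_t\in\sigma$, let $\kappa_\sigma(t)$ count the times $s\ge t$ in the epoch of $t$ with $q_s\in\sigma$. These numbers depend only on the input. By Lemma 6(a) and (c), a cluster $j$ opened in $\sigma$ at time $t$ stays young through that epoch. By Lemma 6(d), it ends with $\kappa_j\ge\kappa_\sigma(t)$.

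We claim that $\sigma$ can open only in its first $K=O(L^2)$ epochs. If it opens at time $t$, Lemma 6(b) gives $w\ge d/2$ on $J_\sigma$ at all earlier steps. The earlier points in $J_\sigma$ are of three kinds.

- There are at most $R\le2R/d$ initial points.
- Free points have scale above $d/4$. They are charged to $O(L^2)$ slots, with $O(R/d)$ points each.
- Joined points go to clusters of scale at least $d/6$, by Lemma 6(c). There are $O(L^2)$ such clusters with a home meeting $J_\sigma$. Each takes $O(LR/d)$ points while young. While mature, it takes a point $q\in J_\sigma$ only if $d/2\le w(q)\le2R/n_j$, so it takes $O(R/d)$ of them.

The total is $O(L^3R/d)$, which proves the claim. Consequently, for each positive integer $v$, at most $K$ possible opening times have $\kappa_\sigma(t)=v$.

Two distinct slots $\sigma,\sigma'$ open at two prescribed times with probability at most $1/(M_\sigma M_{\sigma'})$. To see this, fix all other quotas. Any two choices of $(\theta_\sigma,\theta_{\sigma'})$ that produce those times produce identical runs, by induction on the steps, so the choices are equal. Likewise, a single slot opens at a prescribed time with probability at most $1/M_\sigma$.

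Let $V_\sigma=\kappa_\sigma(t)/M_\sigma$ if $\sigma$ opens at time $t$, and let $V_\sigma=\infty$ if it never opens. Counting the integers, and the pairs of integers up to $T$ with bounded product, gives for every $u>0$
$$P(V_\sigma\le u)\le Ku,\qquad P(V_\sigma V_{\sigma'}\le u)\le K^2(1+\ln T)\,u.\tag{3}$$
By Lemma 6(d), both moments of the cluster opened in $\sigma$ are at least $V_\sigma R/(20L^6)$. The same bound holds for the root with $V=1$.

**Masses are controlled by the input.** We first show that a mature cluster of mass $n$ has at least $n/4$ input points within $LR/n$ of its center. Consider the first time its mass reached $n/2$.

If it was young at that time, or if it is the root and $n\le2R$, then its home has diameter at most $LR/n$. The home contains all the points it has taken, and there are at least $e^{-\eta}n$ of them. Otherwise, it has since taken at least $e^{-\eta}n-n/2-1\ge n/4$ points. By Lemma 6(b), these lie within $5R/n$ of its current center.

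For a slot $\sigma$ of scale $d$, let $\nu_\sigma$ count the input points within $3Ld$ of $\sigma$. These numbers are not random, and
$$\sum_\sigma\nu_\sigma=O(L^3m).\tag{4}$$
Suppose that $\sigma$ opens. Applying the observation above to the cluster that attains $w(q)<2d$ at the opening gives $\nu_\sigma\ge R/(8d)$. Moreover,
$$n_i\le8L\nu_\sigma\quad\text{for each cluster $i$ of scale at least $d$ with center within $2d$ of $\sigma$.}\tag{5}$$
This is immediate if $n_i<LR/d$. Otherwise $i$ is mature, and the observation gives $\nu_\sigma\ge n_i/4$.

**Union bound.** Suppose first that some non-root cluster $j$, with slot $\sigma$, has $n_j\le4C^2/d_j^2$. Since $\kappa_j\le n_j$,
$$V_\sigma\le\frac{8C^2L^5}{d_jR}\le\frac{64C^2L^5\nu_\sigma}{R^2}.$$
By (3) and (4), this has probability $O(C^2L^{10}m/R^2)$.

Suppose that this does not happen, and let $i,j$ violate (2). Their gap $g$ is at most $2C/\sqrt{\min\{n_i,n_j\}}$, so it is at most the scale of the lighter cluster. (For the root, this is trivial.) Name the clusters so that $d_j\le d_i$ and $j$ is not the root, and let $\sigma$ be the slot of $j$. Bound (5) applies to $j$. If $i$ is heavier, then $g\le d_j$, so it applies to $i$ too.

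Let $\mu_i,\mu_j$ be the moments at the common wall. Since $g=\mu_i/n_i+\mu_j/n_j$,
$$\mu_i\mu_j\le\tfrac14g^2n_in_j\le C^2\max\{n_i,n_j\}\le8C^2L\nu_\sigma.$$
Hence $V_\sigma V_{\sigma'}=O(C^2L^{13}\nu_\sigma/R^2)$, where $\sigma'$ is the root or the slot of $i$. In the latter case, $\sigma'$ is within $2d_i$ of $\sigma$ because $g\le d_i$. There are thus $O(L^2)$ possible $\sigma'$ for each $\sigma$. Summing (3) over these pairs and using (4) completes the proof. ∎

**Lemma 9 (Ranks).** *There is an integer $Z=2^{O(L^2)}$, independent of the input, such that each cluster can be given a permanent rank in $\{1,\dots,Z-1\}$ when it is created, in polynomial time and consistently with the order of the clusters.*

*Proof.* Treat the root as an extra slot. The endpoints of the extents divide the line into $O(LT)$ pieces, each a point or an open interval. A *cut* is a piece together with a set of slots that includes all slots whose extents lie to its right and none whose extents lie to its left. Let $Z=2^{O(L^2)}$ be the number of cuts.

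A cut *fits* a gap between consecutive clusters, or an outer gap, if its set includes exactly those opened slots whose clusters lie to the right of the gap. Every gap is fitted by some cut, because each center lies in the extent of its slot.

Give the two ends ranks $0$ and $Z$. We maintain that the rank difference across each gap is at least the number of cuts that fit it. When a new cluster splits a gap, the cuts fitting the two new gaps form disjoint nonempty subsets of those that fitted the old one. Give the cluster the rank on its left plus the number of cuts fitting its left gap. Other gaps can only lose cuts, so the invariant is preserved. Each piece contributes zero or an explicit power of two to a count, so the counts take polynomial time. ∎

The last lemma is a standard tool in the style of [10, 17, 18], proved here for completeness. Let $G=\{0,1/T,\dots,1\}$. A *test* specifies, from the past and $(x_t,h_t)$, a function $\phi_t:G\to[0,1]$.

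**Lemma 10 (Hidden forecasts).** *For any finite family $F$ of tests, there is a randomized forecaster, running in time polynomial in $|F|$ and $T$, with the following property. For each fixed $\tau$, with probability at least $1-\delta$, every test satisfies*
$$\Big|\sum_{t\le\tau}\phi_t(q_t)(y_t-q_t)\Big|=O\Big(\sqrt{\Lambda\textstyle\sum_{t\le\tau}\phi_t(q_t)}+\Lambda\Big),\qquad\Lambda=\ln(|F|T/\delta).$$

*Proof.* For each test and each $\lambda=\pm2^{-i}$ with $1\le i\le\lceil\log_2T\rceil$, let
$$W_t^{\phi,\lambda}=\exp\sum_{s\le t}\phi_s(q_s)\big(\lambda(y_s-q_s)-\lambda^2\big),$$
and let $W_t$ be the sum of these terms. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$,
$$W_t\le W_{t-1}+g(q_t)(y_t-q_t),\qquad g(q)=\sum_{\phi,\lambda}W_{t-1}^{\phi,\lambda}\,\lambda\,\phi_t(q).$$
Forecast $0$ if $g(0)\le0$, and otherwise forecast $1$ if $g(1)\ge0$. In the remaining case, randomize between two adjacent grid points so that $\mathbb E\,g(q_t)=0$.

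As $|g|\le W_{t-1}/2$, the expected increase is at most $W_{t-1}/(2T)$, so $\mathbb EW_\tau\le2W_0$. By Markov's inequality, every term is at most $2W_0/\delta$ with probability at least $1-\delta$. Take logarithms and choose $|\lambda|$ within a factor of two of $\min\{1/2,(\Lambda/\sum_t\phi_t(q_t))^{1/2}\}$. ∎

### A.2 Proof of Theorem 2 and Corollary 3

Let $\Lambda=\ln(kT|\Pi|/\delta)$, let $C$ be a large constant times $\sqrt\Lambda$, and let $R$ be a large constant times $CL^{12}\sqrt{T/\delta}$, rounded up.

**The algorithm.** A *copy* consists of one draw of the quotas and $k$ runs of the clustering procedure, one per level. It *fails* on a sequence of pairs $(h_t,q_t)$ if some run violates (2) at the end. By Lemma 8, summed over levels, it fails on any given sequence of length at most $T$ with probability at most $\delta/8$.

There are at most $(k(T+1)+1)^T$ such sequences with $q_t\in G$. Draw $\Theta(T\Lambda/\delta)$ independent copies. By a Chernoff bound and a union bound, with probability at least $1-\delta/4$, at most a $\delta/4$ fraction of the copies fail on each of these sequences. This uniformity allows the forecasts to depend on the copies.

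Run the forecaster of Lemma 10 with failure probability $\delta/4$, and feed its forecasts to all copies. For each copy and level, use the following tests, each set to zero in rounds at other levels:

- for each $j\le T$, the weight that the point $q$ would give to the $j$-th cluster created;
- for each $v\in G$, the total weight it would give to non-root clusters with opening point above $v$;
- for each $\pi\in\Pi$, the value $\pi(x_t)$.

The number of tests is polynomial. Choose one copy uniformly at random at the start, and let $\omega_{t,j}$ be its weights. In round $t$, draw a cluster $j_t$ with these probabilities and report
$$b_t=\frac{k-h_t+\mathrm{rank}(j_t)/Z}{k}.$$

The forecasts depend neither on the choice of copy nor on the draws $j_t$. So the chosen copy fails at time $\tau$ with probability at most $\delta/4$.

Conditionally on the copies, the chosen copy and the forecasts, the draws are independent. By Bernstein's inequality, with probability at least $1-\delta/4$, the sums
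$$\sum_t(\mathbb 1\{j_t=j\}-\omega_{t,j})\qquad\text{and}\qquad\sum_t(\mathbb 1\{j_t=j\}-\omega_{t,j})\,y_t$$
are $O(\sqrt{\Lambda n_j}+\Lambda)$ in absolute value for every cluster $j$. On the same event, their totals over any upper set of clusters of one level are $\tilde O(\sqrt T)$. Assume that all four good events hold.

**Alignment.** If $h<h'$, every report at level $h$ exceeds every report at level $h'$. So only comparisons within a level arise.

Consider a level with at least two clusters. By (2), each has $n_j>C^2$, so it is drawn at least $n_j/2$ times. Since $\sum_t\omega_{t,j}(q_t-f_j)=0$,
$$\sum_{t:j_t=j}(y_t-f_j)=\sum_t(\mathbb 1\{j_t=j\}-\omega_{t,j})(y_t-f_j)+\sum_t\omega_{t,j}(y_t-q_t).$$
Both terms are $O(\sqrt{\Lambda n_j})$ in absolute value. The realized outcome rate of $j$ is therefore within $C/\sqrt{n_j}$ of $f_j$. By (2), the rates strictly increase with the rank.

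**Utility.** Fix $c$ and a level, and restrict all sums to its rounds. Act on the upper set $U=\{j:f_j>c\}$, where $f_j$ is the center at time $\tau$. The realized utility is
$$\sum_jn_j(f_j-c)_++\sum_t\sum_{j\in U}\omega_{t,j}(y_t-q_t)\pm\tilde O(\sqrt T).$$
The set $U$ differs from the set of non-root clusters opened above $c$ only in the $O(L^2)$ clusters whose home contains $c$. The first two kinds of tests thus bound the middle term by $\tilde O(\sqrt T)$.

By Lemma 7, the first term is at least $\sum_t(q_t-c)_+-O(L^3R)$. This also holds trivially if the level has fewer than $R$ rounds. By the third kind of test, every $\pi\in\Pi$ satisfies
$$\sum_t\pi(x_t)(y_t-c)\le\sum_t(q_t-c)_++\tilde O(\sqrt T).$$
Summing over levels gives the bound. The policy thresholds $b$ within the range of each level. These ranges decrease with $h$, so every such policy is monotone. This proves Theorem 2.

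For Corollary 3, the decision maker runs exponential weights over the $Z+1$ rank thresholds, separately for each level. On any sequence, her expected regret against the best threshold is $O(\sqrt{T\ln(Z+1)})=O(L\sqrt T)$ per level [23]. ∎

### A.3 Proof of Theorem 4

Let $a=\varepsilon/5$ and $\beta=a/(1000k)$. Expectations are conditional on a level. We write $\hat{\mathbb E}$ for the empirical expectation, with any randomization of the report averaged out exactly.

With probability at least $1-\delta$, every level has at least $\gamma n/2$ samples and the relative deviation bound for VC classes [24] gives
$$|\mathbb E[\phi W]-\hat{\mathbb E}[\phi W]|\le\beta\sqrt{\hat{\mathbb E}\phi}+\beta^2\tag{6}$$
for $W\in\{1,Y\}$ and every indicator $\phi$ of an interval of values of $S$. By Jensen's inequality, (6) extends to averages of such indicators, and so to all unimodal weights $\phi$ with values in $[0,1]$.

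**Binning.** For each level, let $q(S)$ be the empirical isotonic regression of $Y$ on $S$, extended to a nondecreasing step function. Its optimality conditions say that $Y$ has empirical mean $q$ on each step, and that $\hat{\mathbb E}[\pi(Y-q)]\le0$ for nondecreasing $\pi$. Hence every benchmark policy has empirical utility at most $\hat{\mathbb E}(q-c)_+$.

A *bin* is a range of empirical quantiles of $q$, where a step may be split at random. It is described by a unimodal weight $\phi$. It has empirical mass $m$, mean $f$ and *dispersion* $\hat{\mathbb E}[\phi(q-f)_+]=\hat{\mathbb E}[\phi(f-q)_+]$.

Sweep from the left, closing a bin whenever its dispersion reaches $a$. For a closed bin, $m$ times the distance from $f$ to either end of the bin is at least $a$. If no bin closes, the level has a single bin and is called *unsplit*. Otherwise, keep the remainder as a bin if its mass times the gap between its mean and the previous mean is at least $a$. If not, merge it into the previous bin, whose dispersion then lies in $[a,3a]$.

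All bins now have mass at least $a$ and dispersion at most $3a$. Consecutive bins satisfy
$$\min\{m_i,m_{i+1}\}\,(f_{i+1}-f_i)\ge a.\tag{7}$$
By (7), the reciprocals of the gaps of one level sum to at most $1/a$. By the Cauchy–Schwarz inequality, an interval of length $\ell$ contains at most $1+\sqrt{\ell/a}$ means of that level.

**Choosing the reports.** We give each bin a value $b_i$ and an interval $I_i=[b_i-e_i,b_i+e_i]$, where $e_i=10\beta/\sqrt{m_i}$. Unsplit levels come first, with $b_i=f_i$. The other bins, from all levels, follow in decreasing order of mass.

For such a bin, fix an adjacent bin $i'$ of the same level. Choose $b_i$ in the segment of length $a/(8m_i)$ from $f_i$ towards $f_{i'}$, so that $I_i$ is disjoint from all earlier intervals.

This is possible because earlier bins have shorter segments and shorter intervals. Those that can interfere have means in a window of length $a/m_i$, so there are at most $2k/\sqrt{m_i}$ of them. Each excludes a length of at most $4e_i$, for a total of $80k\beta/m_i<a/(8m_i)$.

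**Mixing.** Let $g_i=|f_{i'}-f_i|$ and $\lambda_i=|b_i-f_i|/(g_i-|b_i-f_i|)$. By (7),
$$\lambda_im_i\le\frac a{7g_i}\le\frac{\min\{m_i,m_{i'}\}}7.$$
Bin $i$ borrows a random portion of bin $i'$ with empirical mass
$$t_i=\lambda_i\,(m_i-\text{mass lent by }i).$$
Each bin lends to at most two others. These linear equations therefore define a contraction of the box $\prod_i[0,\lambda_im_i]$, and they have a solution there.

Report $b_i$ on the borrowed portion and on the part of bin $i$ that is not lent. The resulting weight $\psi_i$ has empirical mass at least $5m_i/7$ and empirical label mean exactly $b_i$.

By (6), each bin has deviation at most $2\beta\sqrt m$. So $\psi_i$ has deviation at most
$$2\beta\big(\sqrt{m_i}+t_i/\sqrt{m_{i'}}\big)\le\tfrac{16}7\beta\sqrt{m_i}.$$
It follows that $\mathbb E\psi_i\ge m_i/2$ and $|\mathbb E[\psi_i(Y-b_i)]|\le\frac{32}7\beta\sqrt{m_i}$. The true outcome rate of the report thus lies in $I_i$. By (6), the same holds for unsplit levels.

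**Alignment and calibration.** Only the intervals of unsplit levels can overlap. Each connected component of their union has length at most $20k\beta\le a$. Within each component, reassign the reports to values in $[0,1]$ that strictly decrease with $h$, so that no two of them are comparable. If $P(Y=1\mid H=h)$ is known to be nondecreasing, use one common value instead.

Any other two reports lie in disjoint intervals that also contain their outcome rates, so the rates are strictly ordered as the reports are. This proves both alignment claims. Each report is within $\max\{a,10\beta/\sqrt a\}\le\sqrt\varepsilon$ of its rate.

**Utility.** Fix $c$ and a level. At most one bin has values of $q$ strictly on both sides of $c$. Hence
$$\sum_im_i(f_i-c)_+\ge\hat{\mathbb E}(q-c)_+-3a.$$
Thresholding reports instead of bin means affects at most two retained parts and two borrowed portions. Each loses at most its mass times the distance from its bin mean to its report, which is at most $a/7$. An unsplit level loses at most $a$.

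Finally, the probability of acting is an upper-set weight plus fractions of at most four bin weights. Applying (6) to these five weights and to the benchmark costs at most $24\beta\le a$. The total loss is at most $5a=\varepsilon$ on every level. ∎

### A.4 Proof of Theorem 5

Let $S$ be constant. Levels $2,\dots,k-1$ have probability $\gamma$ each. Levels $1$ and $k$ share the rest equally, so each has probability at least $1/4$. Let $\Delta=16\varepsilon/(k-1)$ and
$$p_h=P(Y=1\mid H=h)=\tfrac12-8\varepsilon+(h-1)\Delta+2\Delta\xi_h,$$
where $\xi_1=\xi_k=0$ and the other $\xi_h$ are independent uniform signs.

Faithfulness at $c=1/2$ forces some report at level $1$ to be at most $1/2$ and some report at level $k$ to exceed $1/2$. Otherwise, the loss is at least $2\varepsilon$. Hence, with probability at least $0.95$, there is a level $h$ with a report no larger than some report at level $h+1$. The first such $h$ is determined by the output. Perfect alignment then requires $p_h\le p_{h+1}$.

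Given the sample, the signs are independent. The log-likelihood ratio of each sign is a sum of $n$ independent terms of size $O(\Delta)$, each with mean and variance $O(\gamma\Delta^2)$. Suppose that $n\gamma\Delta^2\ln k$ is below a small constant. Since $\Delta=O(\varepsilon/k)$, Bernstein's inequality and a union bound show that, with probability at least $0.9$, all posterior probabilities lie in $[1/3,2/3]$.

In that case, with conditional probability at least $1/9$, those of $\xi_h$ and $\xi_{h+1}$ that are random equal $+1$ and $-1$, respectively. This gives $p_h>p_{h+1}$. The algorithm thus fails with probability at least $0.85/9>0.05$, a contradiction. ∎

### A.5 Proof of Proposition 1

Let $m=\lfloor1/(100\sqrt\varepsilon)\rfloor$ and $\Delta=40\alpha\le1/(8m)$. Let $S$ be uniform on the points $s_j=1/4+j/(2m)$ for $1\le j\le m$. Let $p(s_j)=s_j+\Delta\xi_j$ be the outcome rate, with independent uniform signs $\xi_j$.

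The function $p$ is increasing, so $\mathbb 1\{p(S)>c\}$ is a benchmark policy. Integrating the faithfulness inequality over $c$ gives $\mathbb E(p(S)-B)^2\le2\varepsilon$. By Markov's inequality, $S$ is the grid point nearest to $B$ with probability at least $0.98$.

Call a report *sharp* if, given that report, its nearest grid point has probability at least $1/2$. This property depends only on the output. For a faithful output, sharp reports have total probability at least $0.96$.

Suppose that $n\Delta^2/m$ is below a small constant. The log-likelihood ratio of each sign then has second moment $O(n\Delta^2/m)$. So, with probability at least $0.9$, all but $m/10$ signs have posterior probabilities in $[1/3,2/3]$. Sharp reports nearest to the exceptional grid points have total probability at most $0.2$. With probability at least $0.85$, the remaining sharp reports therefore have total probability at least $0.76$.

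For each of these reports, flipping the sign at its nearest grid point changes its outcome rate by at least $\Delta$. The signs are independent given the sample, so the report is off by at least $\Delta/2$ with conditional probability at least $1/3$.

The total probability of such erroneous reports has conditional expectation at least $1/4$. It is thus at least $1/8$ with conditional probability at least $1/8$, in which case $\mathrm{ECE}\ge\Delta/16>2\alpha$. The algorithm fails with probability at least $0.85/8>0.05$, a contradiction. Hence $n=\Omega(m/\alpha^2)=\Omega(1/(\alpha^2\sqrt\varepsilon))$. ∎
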